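# Vectorial Ekeland-Type Variational Principle with One Direction for Each Seminorm and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an Ekeland-type principle for vector-valued bifunctions that satisfy the triangle inequality on a subset of a locally convex space. Each seminorm has its own perturbation direction, or its own convex set of directions, and the ordering cone may have empty interior. We give necessary and sufficient conditions, on the directions and on the admissible values of the bifunction, for the principle to hold in all locally complete problems, and likewise in all sequentially complete problems. For values in a weakly compactly generated Banach space, weakly compact sets of directions and the usual closedness and lower boundedness assumptions, sequential completeness suffices for every closed convex cone. Local completeness suffices for every such cone if and only if the density of the Banach space is less than the bounding number $\mathfrak b$. The corresponding theorems of Caristi-Kirk, Takahashi and Oettli-Théra type hold under exactly the same conditions.

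## 1. Introduction and Preliminaries

Ekeland's variational principle [1] (EVP for short) produces a strict minimizer for a small perturbation of a lower semicontinuous function that is bounded below on a complete metric space. Oettli and Théra [2] formulated it for bifunctions. In a locally convex space the metric is replaced by a family of seminorms, and sequential completeness [3], or even local completeness [4], is enough. Eshghinezhad and Fakhar obtained the following vectorial form. The terminology is recalled below.

**Theorem 1.1** (see [5, Theorem 2.1]). *Let $X$ be a locally closed subset of a locally convex space $E$ with generating seminorms $\{p_\lambda\}_{\lambda\in\Lambda}$, let $x_0\in X$ and let $\alpha_\lambda>0$. Let a locally convex space $Y$ be ordered by a closed convex cone $C\ne Y$, and let $e\in\operatorname{int}C$. Suppose that $f:X\times X\to Y$ vanishes on the diagonal and satisfies the triangle inequality, that each $f(y,\cdot)$ has a lower bound in $Y$, and that the sets $\{x\in X:f(y,x)\le re\}$, $r\in\mathbb R$, are locally closed. If either $\{x\in X:f(x_0,x)\le0\}$ or $\{x\in E:\alpha_\lambda p_\lambda(x)\le1\ \forall\lambda\}$ is locally complete, then for each $\varepsilon>0$ there is $z\in X$ such that*

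- (i) *$f(x_0,z)+\varepsilon\alpha_\lambda p_\lambda(z-x_0)e\le0$ for all $\lambda$;*
- (ii) *for each $x\in X\setminus\{z\}$ there is $\mu$ with $f(z,x)+\varepsilon\alpha_\mu p_\mu(x-z)e\not\le0$.*

Later principles for vector bifunctions relax the assumptions on the cone and on $f$; see [6–8]. In another line of work, $e$ is replaced by one convex subset of the cone. This is done for metric spaces in [9–12] and for sequentially complete uniform spaces in [13]. Qiu's general result [11, Theorem 3.1] admits a family of perturbations. It assumes, however, that one monotone scalarization decreases strictly at every improving step and that the associated minimizing sequences have lower bounds.

There are also principles with a separate scalar function for each pseudometric. They correspond to the coordinate directions of $\mathbb R^\Lambda$. They are known for uniform spaces that are complete for nets [14], and for countable $\Lambda$ under sequential completeness (see [15, 16]). Turinici [16, Section 3] remarks that the underlying ordering principles do not in general extend beyond the countable case.

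Our aim is to give each seminorm $p_\lambda$ its own convex set of directions $H_\lambda$, with no restriction on $\Lambda$, and to determine exactly when local or sequential completeness still suffices. The answer consists of conditions on increasing families in $Y$ which do not involve $E$. Theorem 2.1 shows that they are sufficient and contains both alternatives of Theorem 1.1. Theorem 4.1 shows that they are necessary.

We then decide these conditions for a large class of Banach spaces. Consider all closed convex cones, weakly compact sets of directions, and bifunctions on which every positive functional is bounded below. For a Plichko space $Y$, Theorem 4.3 shows that:

- sequential completeness always suffices if and only if $Y$ is weakly Lindelöf determined;
- local completeness always suffices if and only if $Y$ is weakly Lindelöf determined and $\operatorname{dens}Y<\mathfrak b$.

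Thus the two kinds of completeness, which serve equally well for a single direction, differ already when $Y$ is a Hilbert space. To our knowledge these characterizations are new. The transfinite descent in the proof of Theorem 2.1 is a classical device; compare the countably orderable sets of [17], which are used in [9]. Building a counterexample on a nonconvergent sequence follows the idea of Sullivan's converse of EVP [18]. We treat only single-valued bifunctions, and we keep the triangle inequality.

All spaces are real and Hausdorff, and $\mathbb N=\{0,1,\dots\}$. A *disc* in a locally convex space $E$ is a bounded absolutely convex set $B$. Its span, normed by the Minkowski functional $p_B$, is denoted by $E_B$. A sequence is *locally Cauchy* (*locally convergent*) if it is Cauchy (convergent) in some $E_B$. A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences converges locally to one of its points. A sequence that is Cauchy in $E_B$ and converges in $E$ also converges in $E_{\operatorname{cl}B}$. Hence sequentially complete sets are locally complete.

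Let $C$ be a closed convex cone in a locally convex space $Y$. We write $y\le y'$ if $y'-y\in C$, and $[0,y]=C\cap(y-C)$. The set of continuous linear functionals that are nonnegative on $C$ is $C^+$. A family $(y_\alpha)$ indexed by ordinals is *increasing* if $y_\alpha\le y_\beta$ for $\alpha\le\beta$, and we then put $\Delta y_\alpha=y_{\alpha+1}-y_\alpha$.

A *direction set* is a nonempty convex set $H\subset C$ with $0\notin\operatorname{cl}(H+C)$. Every nonempty weakly compact convex subset of $C\setminus(-C)$ is a direction set, because $H+C$ is then closed. Put
$$\tau_H(y)=\sup\{t\ge0:y\in tH+C\},\qquad y\in C.\tag{1.1}$$
For $H=\{e\}$ this is $-\xi_e(-y)$, where $\xi_e$ is the Gerstewitz function.

**Lemma 1.2.** *Let $H$ be a direction set and let $y,y'\in C$.*

- (i) *If $0\le s\le t$, then $sH+tH=(s+t)H$ and $tH+C\subset sH+C$.*
- (ii) *There is $y^*\in C^+$ with $\delta:=\inf y^*(H)>0$, and every such $y^*$ satisfies $\tau_H\le y^*/\delta$ on $C$. In particular, $\tau_H$ is finite and vanishes on $C\cap(-C)$.*
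- (iii) *$\tau_H(y+y')\ge\tau_H(y)+\tau_H(y')$. In particular, $\tau_H$ is monotone on $C$.*
- (iv) *If $0\le t\le\tau_H(y)/2$, then $y\in tH+C$.*

*Proof.* Part (i) holds because $H$ is convex and contained in $C$. For (ii), separate $0$ from $\operatorname{cl}(H+C)$. The separating functional is bounded below on $C$, so it lies in $C^+$. Moreover, $y\in tH+C$ gives $y^*(y)\ge t\delta$. Parts (iii) and (iv) follow from (i) and (1.1). □

The *bounding number* $\mathfrak b$ is the least cardinality of a set $G\subset\mathbb N^{\mathbb N}$ such that no single function eventually dominates each member of $G$. One has $\omega_1\le\mathfrak b\le\mathfrak c$, and Martin's axiom implies $\mathfrak b=\mathfrak c$; see [19]. A *weight* is a nondecreasing sequence of numbers $w_n\ge1$ tending to infinity. It is a *common weight* for a family $A$ of nonnegative sequences if $\sum_nw_na_n<\infty$ for all $a\in A$. The connection between $\mathfrak b$ and convergent series is known (compare [20]). We prove the form that we need.

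**Lemma 1.3.** *Every family of fewer than $\mathfrak b$ nonnegative summable sequences has a common weight. There is a family of $\mathfrak b$ nonnegative sequences, each with sum $1$, that has none.*

*Proof.* Let $|A|<\mathfrak b$. For $a\in A$ choose $g_a(k)$ with $\sum_{n\ge g_a(k)}a_n\le4^{-k}$. Take a strictly increasing $g$ that eventually dominates each $g_a$. Put $w_n=1$ for $n<g(0)$ and $w_n=2^k$ for $g(k)\le n<g(k+1)$. For fixed $a$ and large $k$, the $k$th block contributes at most $2^{-k}$ to $\sum w_na_n$. So $w$ is a common weight.

Now let $G$ be as in the definition of $\mathfrak b$, and put $a^g_n=\sum_{k:\,g(k)=n}2^{-k-1}$ for $g\in G$. If $w$ were a common weight, then $\sum_k2^{-k}w_{g(k)}<\infty$ for every $g\in G$. Hence $g(k)<\min\{n:w_n\ge2^k\}$ for large $k$, contrary to the choice of $G$. □

Let $Y$ be a Banach space, and let $\operatorname{dens}Y$ be the least cardinality of a dense subset. The space has *Corson's property* (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. A *Markushevich basis* is a biorthogonal system $(v_i,v_i^*)_{i\in I}$ such that the $v_i$ span a dense subspace and the $v_i^*$ separate points. The support of $y^*\in Y^*$ is $\operatorname{supp}y^*=\{i:y^*(v_i)\ne0\}$. The space $Y$ is *Plichko* if, for some such basis and some $r\ge1$,
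$$\|y\|\le r\sup\{|y^*(y)|:\|y^*\|\le1,\ \operatorname{supp}y^*\text{ countable}\},\qquad y\in Y.\tag{1.2}$$
It is *weakly Lindelöf determined* (WLD) if, for some such basis, every functional has countable support. So WLD spaces are Plichko. For uncountable $\Gamma$, the space $\ell^1(\Gamma)$ is Plichko but not WLD.

**Theorem 1.4** (see [21, Chapters 5 and 6]). *Every weakly compactly generated Banach space, in particular every reflexive space and every $c_0(\Gamma)$, is WLD. Every WLD space has property* (C).

## 2. Vectorial Ekeland-Type Variational Principle

In this section $Y$ is a locally convex space ordered by a closed convex cone $C$, and $\{H_\lambda\}_{\lambda\in\Lambda}$ is a nonempty family of direction sets. We write $\tau_\lambda=\tau_{H_\lambda}$. We also fix an arbitrary set $M\subset C$ with $0\in M$. It expresses the lower boundedness of the bifunction; the classical choice is an order interval. Consider the following conditions.

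- **(C1)** For every increasing family $(y_\alpha)_{\alpha<\omega_1}$ in $M$ there is $\alpha$ such that $\tau_\lambda(\Delta y_\alpha)=0$ for all $\lambda$.
- **(C2)** For every increasing sequence $(y_n)$ in $M$ and every $\lambda$, $\sum_n\tau_\lambda(\Delta y_n)<\infty$.
- **(C3)** For every increasing sequence $(y_n)$ in $M$ there is a weight $w$ such that $\sum_nw_n\tau_\lambda(\Delta y_n)<\infty$ for all $\lambda$.

A *problem* consists of a locally convex space $E$, a family $\{p_\lambda\}_{\lambda\in\Lambda}$ of seminorms generating its topology, a set $X\subset E$, a point $x_0\in X$ and a map $f:X\times X\to Y$. Positive factors such as $\varepsilon\alpha_\lambda$ are absorbed in the seminorms. For $y\in X$ let
$$S(y)=\{x\in X:-f(y,x)\in p_\lambda(x-y)H_\lambda+C\ \text{ for all }\lambda\in\Lambda\}.\tag{2.1}$$
A sequence $(u_n)$ is *descending* if $u_{n+1}\in S(u_n)$ for all $n$. We use the following assumptions.

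- **(A1)** $f(x,x)=0$ for $x\in X$.
- **(A2)** $f(x,z)\le f(x,y)+f(y,z)$ for $x,y,z\in X$.
- **(A3)** $-f(x_0,x)\in M$ for $x\in S(x_0)$.
- **(A4)** $\bigcap_nS(u_n)\ne\emptyset$ for every locally Cauchy descending sequence $(u_n)$ in $S(x_0)$.
- **(A5)** $\bigcap_nS(u_n)\ne\emptyset$ for every Cauchy descending sequence $(u_n)$ in $S(x_0)$.

Assumptions (A4) and (A5) are modelled on a condition used for metric spaces in [12]. Lemma 2.2 derives them from lower semicontinuity together with local and sequential completeness, respectively.

**Theorem 2.1.** *Suppose that* (A1)–(A3) *and* (C1) *hold. Suppose also that either* (A4) *and* (C3) *hold, or* (A5) *and* (C2) *hold. Then there is $z\in X$ such that*

- (i) *$\big(f(x_0,z)+p_\lambda(z-x_0)H_\lambda\big)\cap(-C)\ne\emptyset$ for all $\lambda\in\Lambda$;*
- (ii) *for each $x\in X\setminus\{z\}$ there is $\mu\in\Lambda$ with $\big(f(z,x)+p_\mu(x-z)H_\mu\big)\cap(-C)=\emptyset$.*

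*Proof.* By (A1), $y\in S(y)$. So (i) and (ii) say that $z\in S(x_0)$ and $S(z)=\{z\}$.

If $x\in S(y)$ and $u\in S(x)$, then (A2) and Lemma 1.2(i) give
$$-f(y,u)\in\big(p_\lambda(x-y)+p_\lambda(u-x)\big)H_\lambda+C\subset p_\lambda(u-y)H_\lambda+C$$
for all $\lambda$. Thus
$$x\in S(y)\ \Longrightarrow\ S(x)\subset S(y).\tag{2.2}$$
Put $g(x)=-f(x_0,x)$. By (A2), $g(x)-g(y)\ge-f(y,x)$. Therefore
$$x\in S(y)\ \Longrightarrow\ g(y)\le g(x)\ \text{ and }\ p_\lambda(x-y)\le\tau_\lambda\big(g(x)-g(y)\big)\quad\forall\lambda.\tag{2.3}$$

We claim that $\bigcap_nS(u_n)\neq\emptyset$ for every descending sequence $(u_n)$ in $S(x_0)$. By (A3) and (2.3), $y_n=g(u_n)$ is an increasing sequence in $M$, and $p_\lambda(u_{n+1}-u_n)\le\tau_\lambda(\Delta y_n)$.

*Case 1.* Let (A5) and (C2) hold. Then $\sum_np_\lambda(u_{n+1}-u_n)<\infty$ for each $\lambda$. So $(u_n)$ is Cauchy and (A5) applies.

*Case 2.* Let (A4) and (C3) hold. Take the weight $w$ given by (C3), and put
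$$c_\lambda=1+p_\lambda(u_0)+\sum_nw_n\tau_\lambda(\Delta y_n),\qquad B=\{x\in E:p_\lambda(x)\le c_\lambda\ \forall\lambda\}.$$
Then $B$ is a disc containing every $u_n$. For $m>n$ and all $\lambda$,
$$p_\lambda(u_m-u_n)\le\sum_{k\ge n}\tau_\lambda(\Delta y_k)\le c_\lambda/w_n .$$
Hence $p_B(u_m-u_n)\le1/w_n$. So $(u_n)$ is locally Cauchy and (A4) applies. This proves the claim.

Suppose now that $S(y)\ne\{y\}$ for every $y\in S(x_0)$. We construct $(u_\alpha)_{\alpha<\omega_1}$ with $u_0=x_0$ and $u_\beta\in S(u_\alpha)$ for $\alpha\le\beta$. At a successor step choose $u_{\alpha+1}\in S(u_\alpha)\setminus\{u_\alpha\}$. At a countable limit ordinal $\beta$, take ordinals $\alpha_n$ increasing to $\beta$ and use the claim to choose $u_\beta\in\bigcap_nS(u_{\alpha_n})$. In both cases (2.2) preserves the required property.

The family $y_\alpha=g(u_\alpha)$ is increasing and lies in $M$. Since $E$ is Hausdorff, for each $\alpha$ there is $\lambda$ with $p_\lambda(u_{\alpha+1}-u_\alpha)>0$. By (2.3), $\tau_\lambda(\Delta y_\alpha)>0$. This contradicts (C1). □

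**Lemma 2.2.** *Let* (A1) *and* (A2) *hold, and let each $H_\lambda+C$ be closed. Suppose that the sets*
$$L(y,\lambda,t)=\{x\in X:-f(y,x)\in tH_\lambda+C\},\qquad y\in X,\ \lambda\in\Lambda,\ t\ge0,$$
*are locally closed in $E$, and that $S(x_0)$ is contained in a locally complete subset of $E$. Then* (A4) *holds. If "locally" is replaced by "sequentially" in both places, then* (A5) *holds.*

*Proof.* Let $(u_n)$ be a locally Cauchy descending sequence in $S(x_0)$. It converges locally to some $u\in E$. Fix $n$ and $\lambda$, put $s=p_\lambda(u-u_n)$, and let $t=0$ or $0<t<s$. For large $m$ we have $u_m\in S(u_n)$ and $p_\lambda(u_m-u_n)\ge t$, so $u_m\in L(u_n,\lambda,t)$. Hence $u\in L(u_n,\lambda,t)$, and in particular $u\in X$.

It follows that $-f(u_n,u)\in sH_\lambda+C$. Indeed, for $s=0$ this is the case $t=0$. For $s>0$, let $t\uparrow s$ in $-f(u_n,u)/t\in H_\lambda+C$. Thus $u\in S(u_n)$ for all $n$. The sequential case is identical. □

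We turn to criteria for (C1)–(C3).

**Proposition 2.3.** (a) *Let $D$ be a family of superadditive functions $d:C\to[0,\infty)$, each bounded on $M$. Suppose that every $\tau_\lambda$ is majorized by a multiple of some $d\in D$. Then* (C2) *holds. If $|D|<\mathfrak b$, then* (C3) *holds. If $D$ is countable, then* (C1) *holds as well.*

(b) *If $Y$ is a Banach space with property* (C), *then* (C1) *holds for all $C$, $\{H_\lambda\}$ and $M$.*

*Proof.* (a) For an increasing sequence $(y_n)$ in $M$ and $d\in D$ we have
$$\sum_{n<N}d(\Delta y_n)\le d(y_N)\le\sup d(M).$$
This gives (C2), and with Lemma 1.3 it gives (C3) when $|D|<\mathfrak b$.

Let $D$ be countable and let $(y_\alpha)_{\alpha<\omega_1}$ violate (C1). Then there are $d\in D$ and $\delta>0$ such that $d(\Delta y_\alpha)\ge\delta$ for uncountably many $\alpha$. Choose $\alpha_0<\alpha_1<\cdots$ among these. Superadditivity gives $d(y_{\alpha_n})\ge n\delta$, which is impossible.

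(b) Let $(y_\alpha)_{\alpha<\omega_1}$ be increasing, and let $Q_\alpha$ be the closed convex hull of $\{y_\beta:\beta\ge\alpha\}$. Any countably many of these sets have a common point. By property (C) there is $y\in\bigcap_\alpha Q_\alpha$. Since $Q_\alpha\subset y_\alpha+C$, we have $y_\alpha\le y$ for all $\alpha$.

On the other hand, $y$ is the limit of a sequence of convex combinations of the $y_\beta$. Only countably many indices occur in them, and these are bounded by some $\gamma<\omega_1$. Hence $y\le y_\gamma$, and so $y_{\gamma+1}\le y_\gamma$. By Lemma 1.2(ii), $\tau_\lambda(\Delta y_\gamma)=0$ for all $\lambda$. □

**Corollary 2.4.** *Let $H_\lambda=H$ for all $\lambda$, and let* (A1), (A2) *and* (A4) *hold. If there is $\rho>0$ such that $-f(x_0,x)\notin\rho H+C$ for all $x\in S(x_0)$, then the conclusion of Theorem 2.1 holds.*

*Proof.* Take $M=-f(x_0,S(x_0))$. Then $\tau_H\le\rho$ on $M$, so Proposition 2.3(a) applies with $D=\{\tau_H\}$. □

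*Remark 2.5.* Corollary 2.4 contains Theorem 1.1. To see this, use the seminorms $\varepsilon\alpha_\lambda p_\lambda$ and $H=\{e\}$. Here $e\notin-C$, since $e\in\operatorname{int}C$ and $C\neq Y$. As $f(x_0,\cdot)$ has a lower bound, there is $\rho_0>0$ with $-f(x_0,x)\le\rho_0e$ on $X$. Then $te\le-f(x_0,x)$ forces $t\le\rho_0$, so we may take $\rho=\rho_0+1$. Moreover, $S(x_0)$ is contained in both of the sets
$$\{x\in X:f(x_0,x)\le0\},\qquad x_0+\frac{\rho_0}{\varepsilon}\{x\in E:\alpha_\lambda p_\lambda(x)\le1\ \forall\lambda\}.$$
So either alternative of Theorem 1.1 gives (A4) by Lemma 2.2.

In the next theorem the cone is only assumed to be closed and convex, and the sets $H_\lambda$ need not be related to one another.

**Theorem 2.6.** *Let $Y$ be a Banach space with property* (C), *and let each $H_\lambda$ be a nonempty weakly compact convex subset of $C\setminus(-C)$. Suppose that* (A1) *and* (A2) *hold and that*
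$$\inf\{y^*(f(x_0,x)):x\in S(x_0)\}>-\infty\qquad\text{for every }y^*\in C^+.\tag{2.4}$$
*If* (A5) *holds, or if* (A4) *holds and $\operatorname{dens}Y<\mathfrak b$, then the conclusion of Theorem 2.1 holds.*

*Proof.* Take $M=-f(x_0,S(x_0))$. Proposition 2.3(b) gives (C1).

Let $K=\{y^*\in C^+:\|y^*\|\le1\}$. On $K$ the weak* topology is that of pointwise convergence on a dense subset of $Y$. So it has a base, and hence a dense subset $D_0$, of cardinality at most $\operatorname{dens}Y$. Let $D$ be the set of finite sums of elements of $D_0$. Then $|D|\le\operatorname{dens}Y$, and by (2.4) each $d\in D$ is bounded on $M$.

Fix $\lambda$. If $h\in H_\lambda$, then $-h\notin C$. So some element of $K$, and therefore some element of $D_0$, is positive at $h$. By weak compactness, finitely many of the sets $\{d>0\}$, $d\in D_0$, cover $H_\lambda$. The sum of the corresponding functionals belongs to $D$ and has a positive minimum on $H_\lambda$. By Lemma 1.2(ii), a multiple of it majorizes $\tau_\lambda$.

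Proposition 2.3(a) now gives (C2), and also (C3) if $\operatorname{dens}Y<\mathfrak b$. Apply Theorem 2.1. □

For a particular cone the restriction on the density may be superfluous. The following principle allows arbitrarily many scalar functions on a set that is only locally complete.

**Corollary 2.7.** *Let $X\subset E$ be locally complete. For $\lambda\in\Lambda$ let $\phi_\lambda:X\to\mathbb R$ be bounded below and have locally closed sublevel sets. Suppose that $\phi(x)=(\phi_\lambda(x))_{\lambda}$ belongs to $c_0(\Lambda)$ for each $x\in X$. Then for every $x_0\in X$ there is $z\in X$ such that*

- (i) *$\phi_\lambda(z)+p_\lambda(z-x_0)\le\phi_\lambda(x_0)$ for all $\lambda$;*
- (ii) *for each $x\in X\setminus\{z\}$ there is $\mu$ with $\phi_\mu(x)+p_\mu(x-z)>\phi_\mu(z)$.*

*Proof.* Give $Y=c_0(\Lambda)$ its usual cone, and let $H_\lambda$ consist of the $\lambda$th unit vector, so that $\tau_\lambda(y)=y(\lambda)$. Put $f(x,y)=\phi(y)-\phi(x)$ and $M=-f(x_0,S(x_0))$. The sets $L(y,\lambda,t)$ are intersections of sublevel sets, so Lemma 2.2 gives (A4). Theorem 1.4 and Proposition 2.3(b) give (C1).

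An increasing sequence in $M$ is bounded in each coordinate and vanishes outside a countable set of coordinates. So Lemma 1.3 gives (C3). Finally, $x\in S(y)$ means exactly that $\phi_\lambda(x)+p_\lambda(x-y)\le\phi_\lambda(y)$ for all $\lambda$. Theorem 2.1 yields the result. □

For uncountable $\Lambda$, no continuous linear functional on $c_0(\Lambda)$ is positive at all the directions used here.

We close the section with two examples in which the conditions fail. In both of them $C$ is closed and pointed with nonempty interior, $M$ is an order interval, and the direction sets are singletons.

*Example 2.8 (failure of (C3)).* Let $Y$ be a Banach space with a Markushevich basis $(v_i,v_i^*)_{i\in I}$ and with $\operatorname{dens}Y\ge\mathfrak b$. Then $|I|\ge\mathfrak b$. Normalize so that $\|v_i^*\|=1$, and write $I$ as a disjoint union $\{\infty\}\cup\mathbb N\cup\Lambda$ with $|\Lambda|\ge\mathfrak b$. By Lemma 1.3 there are nonnegative sequences $a^\lambda$, $\lambda\in\Lambda$, each with sum $1$, that have no common weight. Put
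$$\psi_\lambda=v_\infty^*+v_\lambda^*+\sum_na_n^\lambda v_n^* .$$
Let $C$ be the set on which all the functionals
$$v_\infty^*,\qquad v_\infty^*+v_n^*\ \ (n\in\mathbb N),\qquad\psi_\lambda\ \ (\lambda\in\Lambda)\tag{2.5}$$
are nonnegative. They have norm at most $3$ and take the value $1$ at $v_\infty$, so $v_\infty\in\operatorname{int}C$. If they all vanish at $y$, then so do all the $v_i^*$. Hence $C$ is pointed.

Evaluating the functionals (2.5) shows that $C$ contains the vectors
$$v_\lambda,\qquad v_n,\qquad v_n-a_n^\lambda v_\lambda,\qquad v_\infty-\sum_{k<n}v_k .$$
Take $H_\lambda=\{v_\lambda\}$ and $M=[0,v_\infty]$. The sequence $y_n=\sum_{k<n}v_k$ is increasing in $M$, and $\tau_\lambda(\Delta y_n)\ge a_n^\lambda$. So (C3) fails.

*Example 2.9 (failure of (C1)).* Let $Y$ be a Plichko space that is not WLD, and fix a basis satisfying (1.2). We first recall the standard construction of coordinate projections (compare [21]). Call a countable set $J\subset I$ *saturated* if
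$$\|v\|\le r\sup\{|d(v)|:d\in Y^*,\ \|d\|\le1,\ \operatorname{supp}d\subset J\}\qquad\text{for }v\in\operatorname{span}\{v_i:i\in J\}.$$

Every countable $J^0\subset I$ lies in a saturated set. Indeed, given $J^k$, choose for each rational combination of $\{v_i:i\in J^k\}$ a sequence of functionals approaching the supremum in (1.2). Add their supports to $J^k$ to obtain $J^{k+1}$. For $J=\bigcup_kJ^k$ the required inequality holds for rational combinations, and hence, by continuity, for all combinations.

For saturated $J$, define $P_J$ on $\operatorname{span}\{v_i:i\in I\}$ by $P_Jv_i=v_i$ for $i\in J$ and $P_Jv_i=0$ otherwise. If $\operatorname{supp}d\subset J$, then $d(P_Jv)=d(v)$. So $\|P_Jv\|\le r\|v\|$, and $P_J$ extends to $Y$ with norm at most $r$.

Since $Y$ is not WLD, some $y^*\in Y^*$ has uncountable support. For $\alpha<\omega_1$ choose recursively an index $i_\alpha\in\operatorname{supp}y^*\setminus\bigcup_{\beta<\alpha}J_\beta$ and a saturated set $J_\alpha\supset\{i_\alpha\}\cup\bigcup_{\beta<\alpha}J_\beta$. Put $s_\alpha=v_{i_\alpha}/y^*(v_{i_\alpha})$ and $\psi_\beta=y^*\circ P_{J_\beta}$. The $\psi_\beta$ are uniformly bounded, and
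$$\psi_\beta(s_\alpha)=1\ \text{ if }\alpha\le\beta,\qquad\psi_\beta(s_\alpha)=0\ \text{ if }\alpha>\beta.\tag{2.6}$$
Let $Z$ be the closed span of the $s_\alpha$, and put
$$C=\{y\in Y:\psi_0(y)\ge\operatorname{dist}(y,Z),\ \ \psi_\beta(y)\ge0\ \ \forall\beta<\omega_1\}.$$
This is a closed convex cone, and $s_0\in\operatorname{int}C$.

To see that $C$ is pointed, let $\pm y\in C$. Then $y\in Z$ and $\psi_\beta(y)=0$ for all $\beta$. On $Z$ we have $\psi_0=y^*(v_{i_0})v_{i_0}^*$. For $\beta>0$, (2.6) and uniform boundedness show that the net $(\psi_\beta-\psi_\gamma)_{\gamma<\beta}$ converges pointwise on $Z$ to $y^*(v_{i_\beta})v_{i_\beta}^*$. Thus $v_{i_\beta}^*(y)=0$ for all $\beta$. The other $v_i^*$ vanish on $Z$, so $y=0$.

By (2.6), $0\le s_\gamma\le s_\alpha$ for $\alpha\le\gamma$. Take $\Lambda=\omega_1$, $H_\alpha=\{s_\alpha-s_{\alpha+1}\}$ and $M=[0,s_0]$. The family $y_\alpha=s_0-s_\alpha$ is increasing in $M$, and $\tau_\alpha(\Delta y_\alpha)\ge1$ for every $\alpha$. So (C1) fails.

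## 3. Equilibrium Problem and Theorems of Caristi-Kirk, Takahashi and Oettli-Théra Type

We now draw the customary consequences, by the arguments used in [2, 5]. Throughout this section the assumptions of Theorem 2.1 are in force. In each proof, $z$ is a point with $z\in S(x_0)$ and $S(z)=\{z\}$. Put $C_0=C\setminus(-C)$. Since $C\neq Y$, we have $\operatorname{int}C\subset C_0$.

**Theorem 3.1.** *Suppose that $S(y)\ne\{y\}$ whenever $y\in S(x_0)$ and $f(y,X)\cap(-C_0)\ne\emptyset$. Then there is $\bar x\in S(x_0)$ such that $f(\bar x,x)\notin-C_0$, and in particular $f(\bar x,x)\notin-\operatorname{int}C$, for all $x\in X$.*

*Proof.* Since $S(z)=\{z\}$, the set $f(z,X)$ does not meet $-C_0$. □

The next result is of Caristi-Kirk type.

**Theorem 3.2.** *Let $T:X\to2^X$ satisfy $T(y)\cap S(y)\ne\emptyset$ for all $y\in S(x_0)$. Then $T$ has a fixed point in $S(x_0)$. If moreover $T(y)\subset S(y)$ for all $y\in S(x_0)$, then $T(\bar x)=\{\bar x\}$ for some $\bar x\in S(x_0)$.*

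*Proof.* The set $T(z)$ meets $S(z)=\{z\}$. In the second case it is also contained in $\{z\}$. □

Call $y\in X$ *efficient* if no $x\in X$ satisfies $f(x_0,x)\in f(x_0,y)-C_0$. Takahashi's minimization theorem takes the following form.

**Theorem 3.3.** *If $S(y)\ne\{y\}$ for every $y\in S(x_0)$ that is not efficient, then $S(x_0)$ contains an efficient point.*

*Proof.* Since $S(z)=\{z\}$, the point $z$ is efficient. □

The last result is of Oettli-Théra type.

**Theorem 3.4.** *Let $\Psi\subset X$, and suppose that $S(y)\ne\{y\}$ for every $y\in S(x_0)\setminus\Psi$. Then $S(x_0)\cap\Psi\ne\emptyset$.*

*Proof.* The point $z$ cannot lie in $S(x_0)\setminus\Psi$. □

## 4. Equivalences

In this section we show that the conditions of Theorem 2.1 are necessary for it and for each theorem of Section 3. This remains so within a narrow class of problems. Call a problem *regular* if:

- $X$ is closed;
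- $f(x,y)=\phi(y)-\phi(x)$ for some $\phi:X\to Y$, and $-f(x_0,X)\subset M$;
- all the sets $S(y)$, $y\in X$, and $\{x\in X:\phi(x)\in A-C\}$, $A\subset Y$, are closed.

**Theorem 4.1.** *Fix $Y$, $C$, $\{H_\lambda\}_{\lambda\in\Lambda}$ and $M$ as in Section 2. The following are equivalent.*

- (a) *Conditions* (C1) *and* (C3) *hold.*
- (b) *The conclusion of Theorem 2.1 holds for every problem satisfying* (A1)–(A3) *and* (A4).
- (c) *The conclusion of Theorem 2.1 holds for every regular problem in which $X$ is locally complete.*
- (d) *Any given one of Theorems 3.1–3.4 is valid for every problem satisfying* (A1)–(A3) *and* (A4).

*The same equivalences hold with* (C2), (A5) *and "sequentially complete" in place of* (C3), (A4) *and "locally complete".*

*Proof.* We treat both versions together. Theorem 2.1 gives (a)⇒(b), and the proofs in Section 3 give (b)⇒(d). A regular problem satisfies (A1)–(A3). Since its sets $S(y)$ are closed, it satisfies (A4) if $X$ is locally complete and (A5) if $X$ is sequentially complete. So (b)⇒(c). It remains to refute (c) and (d) when (a) fails.

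*Step 1: choice of an increasing family.* We find $\theta\in\{\omega,\omega_1\}$ and an increasing family $(y_\alpha)_{\alpha<\theta}$ in $M$ that violates the condition in question and satisfies
$$y_0=0,\qquad\text{for each }\alpha<\theta\text{ there is }\lambda\text{ with }\tau_\lambda(\Delta y_\alpha)>0.\tag{4.1}$$
If (C1) fails, take a family violating it and replace its first term by $0$. This does not decrease any $\tau_\lambda(\Delta y_\alpha)$.

Otherwise let $(y_n')$ violate (C3), or (C2) in the second version. There are infinitely many $n$ such that $\tau_\lambda(\Delta y'_n)>0$ for some $\lambda$. List them as $m_0<m_1<\cdots$, and put $y_0=0$ and $y_k=y'_{m_k}$ for $k\ge1$. Then $\tau_\lambda(\Delta y_k)\ge\tau_\lambda(\Delta y'_{m_k})$ for all $k$ and $\lambda$. So (4.1) holds and a failure of (C2) is inherited.

A failure of (C3) is inherited too. Indeed, from a weight $w$ that works for $(y_k)$ we would get one that works for $(y_n')$, by putting $w_n'=w_k$ for $m_k\le n<m_{k+1}$ and $w'_n=1$ for $n<m_0$.

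*Step 2: construction of the problem.* Put $a_\lambda(\alpha)=\tau_\lambda(\Delta y_\alpha)/2$. Let $\beta\le\gamma<\theta$. Any sum of finitely many increments $\Delta y_\alpha$ with distinct indices $\beta\le\alpha<\gamma$ is at most $y_\gamma-y_\beta$. So Lemma 1.2(iii) gives
$$\sum_{\beta\le\alpha<\gamma}a_\lambda(\alpha)\le\tfrac12\tau_\lambda(y_\gamma-y_\beta)<\infty.\tag{4.2}$$
Let $E$ consist of the functions $x:\theta\to\mathbb R$ that vanish from some ordinal less than $\theta$ onward and satisfy
$$p_\lambda(x):=\sum_{\alpha<\theta}a_\lambda(\alpha)|x(\alpha)|<\infty\qquad\text{for all }\lambda.$$
Give $E$ the topology generated by these seminorms. By (4.1) the coordinate functionals are continuous, so $E$ is Hausdorff.

For $\beta<\theta$ let $x_\beta$ be the indicator function of $\{\alpha:\alpha<\beta\}$. It belongs to $E$ by (4.2). Put
$$X_\beta=\{x_\gamma:\beta\le\gamma<\theta\},\qquad X=X_0,\qquad\phi(x_\beta)=-y_\beta,\qquad f(x,y)=\phi(y)-\phi(x),$$
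with base point $x_0=0$. Then $-f(x_0,x_\beta)=y_\beta\in M$.

The set $X$ consists of all nonincreasing $\{0,1\}$-valued elements of $E$, so it is closed. Hence $X_\beta=\{x\in X:x(\alpha)=1\ \forall\alpha<\beta\}$ is closed too. Since $(y_\beta)$ is increasing, each set $\{x\in X:\phi(x)\in A-C\}$ is empty or equals some $X_\beta$.

If $\beta\le\gamma$, the left side of (4.2) equals $p_\lambda(x_\gamma-x_\beta)$. So Lemma 1.2(iv) gives $x_\gamma\in S(x_\beta)$. By (4.1) and Lemma 1.2(ii), $\Delta y_\gamma\in C_0$ for all $\gamma$. If $\gamma<\beta$, then $x_\gamma\in S(x_\beta)$ would give $y_{\gamma+1}\le y_\beta\le y_\gamma$, which is therefore impossible. Thus
$$S(x_\beta)=X_\beta,\qquad f(x_\beta,x_{\beta+1})\in-C_0\qquad(\beta<\theta).\tag{4.3}$$

So the problem is regular, and no $S(x_\beta)$ is a singleton. Hence the conclusion of Theorem 2.1 fails. By (4.3), the hypotheses stated in Theorems 3.1 and 3.3 hold and their conclusions fail. The same is true of Theorem 3.2 with $T(x_\beta)=\{x_{\beta+1}\}$ and of Theorem 3.4 with $\Psi=\emptyset$.

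*Step 3: completeness of $X$.* Every sequence in $X$ has either a constant subsequence or a subsequence $(x_{\beta_k})$ with $\beta_0<\beta_1<\cdots$. A Cauchy sequence with a constant subsequence converges in $X$. A locally Cauchy sequence with a constant subsequence converges locally in $X$. So only the second alternative needs attention.

*Case 1: (C1) fails and $\theta=\omega_1$.* Let $\beta=\sup_k\beta_k<\omega_1$. By (4.2),
$$p_\lambda(x_\beta-x_{\beta_k})=\sum_{\beta_k\le\alpha<\beta}a_\lambda(\alpha)\longrightarrow0\qquad\text{for every }\lambda.$$
Thus $X$ is sequentially complete, and hence also locally complete.

*Case 2: $\theta=\omega$ and $(y_n)$ violates (C2).* For some $\lambda$ we have $p_\lambda(x_{\beta_k})\to\infty$. So $(x_{\beta_k})$ is not Cauchy, and $X$ is sequentially complete.

*Case 3: $\theta=\omega$ and $(y_n)$ violates (C3).* Suppose that $(x_{\beta_k})$ is Cauchy in $E_B$ for some disc $B$. Passing to a subsequence, we may assume that $p_B(x_{\beta_{k+1}}-x_{\beta_k})\le4^{-k}$. With $c_\lambda=\sup p_\lambda(B)<\infty$, we obtain
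$$\sum_{\beta_k\le n<\beta_{k+1}}a_\lambda(n)=p_\lambda(x_{\beta_{k+1}}-x_{\beta_k})\le c_\lambda4^{-k}.$$
Put $w_n=1$ for $n<\beta_0$ and $w_n=2^k$ for $\beta_k\le n<\beta_{k+1}$. Then $\sum_nw_n\tau_\lambda(\Delta y_n)<\infty$ for all $\lambda$, which is a contradiction. So $(x_{\beta_k})$ is not locally Cauchy, and $X$ is locally complete.

In each case the problem has the required completeness, so (c) and (d) fail. □

We can now classify the Plichko spaces in which the principle holds for all cones and directions.

**Definition 4.2.** A Banach space $Y$ has the *local Ekeland property* if the conclusion of Theorem 2.1 holds for every closed convex cone $C\subset Y$, every nonempty family of nonempty weakly compact convex sets $H_\lambda\subset C\setminus(-C)$, and every problem satisfying (A1), (A2), (2.4) and (A4). The *sequential Ekeland property* is defined in the same way with (A5) in place of (A4).

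**Theorem 4.3.** *Let $Y$ be a Plichko space.*

- (i) *$Y$ has the sequential Ekeland property if and only if it is WLD.*
- (ii) *$Y$ has the local Ekeland property if and only if it is WLD and $\operatorname{dens}Y<\mathfrak b$.*

*When either property fails, it fails for a closed pointed cone with nonempty interior, singletons $H_\lambda$, and a regular problem in which $\phi$ is order bounded and $X$ is sequentially complete or locally complete, respectively.*

*Proof.* Both "if" parts follow from Theorems 1.4 and 2.6.

If $Y$ is not WLD, Example 2.9 violates (C1). The proof of Theorem 4.1 then gives a regular problem with sequentially complete $X$ for which the conclusion fails. If $\operatorname{dens}Y\ge\mathfrak b$, Example 2.8 violates (C3), and Theorem 4.1 gives such a problem with locally complete $X$. In both examples $M$ is an order interval. So $\phi$ is order bounded and (2.4) holds. The cones and direction sets of these examples have the stated form. □

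**Corollary 4.4.** *Every weakly compactly generated Banach space has the sequential Ekeland property. It has the local Ekeland property if and only if its density is less than $\mathfrak b$. In particular, $\ell^2(\mathfrak c)$ has the first property but not the second. If ZFC is consistent, then the statement that $\ell^2(\omega_1)$ has the local Ekeland property is independent of ZFC.*

*Proof.* Apply Theorems 1.4 and 4.3, and recall that $\mathfrak b\le\mathfrak c$. Under the continuum hypothesis, $\mathfrak b=\omega_1$. Under Martin's axiom together with the negation of the continuum hypothesis, $\mathfrak b>\omega_1$. Each of these hypotheses is consistent relative to ZFC. □

*Remark 4.5.* The space $c_0(\Lambda)$ in Corollary 2.7 cannot be replaced by $\ell^\infty(\Lambda)$, even if $X$ is sequentially complete. For $\Lambda=\omega_1$, the indicator functions of the countable initial segments violate (C1) for the coordinate directions and $M=[0,\mathbf 1]$. Theorem 4.1 then supplies a counterexample.
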